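# What Does Riemannian SAM Minimize? A Classification of Retractions and Vector Transports

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian SAM leaves two choices to the user, a retraction and a vector transport. We ask for which choices it still selects flat minima, and we answer this for the full-batch method with a small perturbation radius. We first show that both choices enter the drift along the minimizers at the same order in the radius as the sharpness. We then prove a dichotomy, valid on every connected manifold of dimension at least two and at every stable learning rate. If the pair satisfies two explicit equations, Riemannian SAM ascends an explicit measure of flatness. For every other pair, there are losses on which it circulates forever and losses on which it raises the sharpness by an arbitrarily large factor. The QR and Cayley retractions of the Stiefel manifold are of the second kind, and they already circulate on least squares with one sample. Finally, a compact simply connected manifold has an isometric transport by parallelization of the first kind only if it is conformal to a product of Lie groups and 7-spheres.

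## 1 Introduction

Hyperbolic and orthogonal neural networks keep their parameters on a manifold. Exact geodesics and parallel translations can be expensive there, so optimizers use retractions and vector transports instead [3]. Yun and Yang [1] built Riemannian SAM, an extension of sharpness-aware minimization (SAM) [2], from these two operations. Their method evaluates the gradient at a perturbed point, transports it back, and retracts along it. It allows general retractions and isometric transports, and its analysis concerns stationarity of the loss. Related geometric variants appear in [7, 8].

The purpose of SAM, however, is to choose among minimizers. In Euclidean space, Bartlett, Long and Bousquet [4] showed that SAM on a quadratic settles into a two-cycle along the top Hessian eigenvector. They also showed that, on a general loss, one step from this cycle has a component that lowers the top eigenvalue. Wen, Ma and Li [5], building on the framework of [6], proved that full-batch SAM follows the gradient flow of this eigenvalue on the manifold of minimizers as the learning rate and radius vanish. On manifolds, second-order corrections have been derived for gradient descent [10], and for SGD with a second-order retraction [9].

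To our knowledge, it has not been asked which retractions and transports preserve the implicit bias of SAM. One might expect that all do, since all become exact for short steps. But at radius $\rho$, a transport can turn a gradient of size $\rho$ through an angle of size $\rho$. The resulting error has order $\rho^2$, which is the order of the whole flattening effect.

We make three contributions.

- We derive the drift of Riemannian SAM for arbitrary retractions and transports, at a fixed stable learning rate and with error $O(\rho)$ (Theorem 1).
- We classify the pairs for which this drift has an implicit objective on every loss, and we compute the objective. All other pairs allow perpetual cycling and unbounded sharpening (Theorem 2).
- We give a topological obstruction for transports by parallelization (Theorem 3), and we work out the classification for standard choices on the three manifolds considered in [1] (Section 5).

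## 2 Preliminaries

Throughout, $(\mathcal M,g)$ is a connected Riemannian manifold without boundary, of dimension $d\ge2$, with Levi-Civita connection $\nabla$. All data are smooth.

### 2.1 Retractions and Vector Transports

A retraction satisfies $\mathrm R_w(0)=w$ and $D\mathrm R_w(0)=\mathrm{Id}$. A transport is a family of linear maps $\mathcal T_{w,\eta}:\mathrm T_{\mathrm R_w(\eta)}\mathcal M\to\mathrm T_w\mathcal M$ with $\mathcal T_{w,0}=\mathrm{Id}$. Both need only be defined for small $\eta$. The transport need not be isometric.

**Definition 1** (Acceleration). *The **acceleration** of $\mathrm R$ is the symmetric bilinear map $A$ with*
$$\mathrm R_w(\eta)=\exp_w\big(\eta+\tfrac12A(\eta,\eta)+O(\|\eta\|^3)\big).\tag{1}$$

**Definition 2** (Transport defect). *The **defect** of $\mathcal T$ is the bilinear map $K$ such that, for every vector field $Y$,*
$$\frac{d}{dt}\Big|_{t=0}\mathcal T_{w,t\eta}\,Y(\mathrm R_w(t\eta))=\nabla_\eta Y+K(\eta,Y).\tag{2}$$

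Equivalently, $\mathcal T_{w,\eta}=(\mathrm{Id}+K(\eta,\cdot)+O(\|\eta\|^2))P$, where $P$ is parallel translation along the short geodesic back to $w$. Isometry only forces $K(\eta,\cdot)$ to be skew-symmetric.

### 2.2 Riemannian SAM

We study Algorithm 1 of [1] with full batches, gradient descent as the base optimizer, and constant descent and ascent learning rates $\alpha,\rho>0$:
$$\eta_t=\rho\frac{\operatorname{grad}\mathcal L(w_t)}{\|\operatorname{grad}\mathcal L(w_t)\|},\qquad w_{t+1}=\mathrm R_{w_t}\Big(-\alpha\,\mathcal T_{w_t,\eta_t}\operatorname{grad}\mathcal L\big(\mathrm R_{w_t}(\eta_t)\big)\Big).\tag{3}$$
At a zero gradient, any unit ascent direction may be used.

## 3 The Drift of Riemannian SAM along Minimizers

An embedded submanifold $\Gamma$ of positive dimension and codimension is a **valley** if it meets the following conditions.

**(C-1)** (Nondegenerate minimizers) Each $p\in\Gamma$ is a local minimizer of $\mathcal L$, and the Riemannian Hessian $H_p$ has kernel $\mathrm T_p\Gamma$.

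**(C-2)** (Eigengap) The largest eigenvalue $\lambda(p)$ of $H_p$, called the sharpness, is simple.

**(C-3)** (Stability) $\alpha\lambda<2$ on $\Gamma$.

Let $\pm u$ be the unit top eigenvectors, $\Pi$ the orthogonal projection onto $\mathrm T\Gamma$, and $\mathrm N\Gamma$ the normal bundle. Put $\beta=\alpha\lambda/(2-\alpha\lambda)$, which is an increasing function of $\lambda$. The **drift** is the vector field
$$V=-\operatorname{grad}_\Gamma\beta\;-\;2\beta\,\Pi K(u,u)\;+\;2\beta^2\,\Pi A(u,u).\tag{4}$$
Near $\Gamma$ we write $w_t=\exp_{p_t}(\rho y_t)$ with $(p_t,y_t)\in\mathrm N\Gamma$.

**Theorem 1** (Drift). *For each valley there is an open set $\mathcal B\subset\mathrm N\Gamma$, of full measure in every normal space, with the following property. Given compact sets $\mathcal B_0\subset\mathcal B$ and $\Gamma_0\subset\Gamma$, there are $C,\rho_0>0$ and $\kappa\in(0,1)$ such that, for $\rho\le\rho_0$ and $(p_0,y_0)\in\mathcal B_0$,*
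$$p_{t+1}=\exp^\Gamma_{p_t}\big(\rho^2(V(p_t)+r_t)\big),\qquad \|r_t\|+\min_\pm\|y_t\pm\beta u\|\le C(\kappa^t+\rho),\tag{5}$$
*as long as $p_0,\dots,p_t\in\Gamma_0$. In particular, if the solution of $\dot X=V(X)$, $X(0)=p_0$, exists on $[0,\tau]$, then $\operatorname{dist}(w_t,X(\rho^2t))=O(\rho)$ uniformly for $t\le\tau/\rho^2$.*

**On the three terms.** For small $\alpha$,
$$V=-\tfrac\alpha2\big(\operatorname{grad}_\Gamma\lambda+2\lambda\Pi K(u,u)\big)+O(\alpha^2).$$
The first term is the flow of [5]. The transport term stays comparable to it however small $\alpha$ and $\rho$ are. The retraction term matters when $\alpha\lambda$ is of order one. The curvature tensor of $\mathcal M$ does not appear.

**On initialization.** Suppose $\Gamma$ is compact, so that (5) holds for all time. From any point of a fixed neighborhood of $\Gamma$, the iterates come within $O(\rho)$ of $\Gamma$ in $O(\log(1/\rho))$ steps. For any $\delta>0$, one random perturbation of size $\rho$ then places them, with probability at least $1-\delta$, in a compact set $\mathcal B_0$ that does not depend on $\rho$. Appendix A proves both claims.

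## 4 Implicit Bias Analysis

**Definition 3** (Conservative pair). *The pair $(\mathrm R,\mathcal T)$ is **conservative** if there are functions $\phi,\psi:\mathcal M\to\mathbb R$ such that, for every unit tangent vector $u$ and every $v\perp u$,*
$$\langle K(u,u),v\rangle=-d\phi(v),\qquad\langle A(u,u),v\rangle=e^{-2\phi}\,d\psi(v).\tag{6}$$

This definition involves neither the loss nor the learning rates. Our main result shows that it decides the behavior of the algorithm.

**Theorem 2** (Classification). *Fix any $\alpha>0$.*

*(i) Suppose that $(\mathrm R,\mathcal T)$ is conservative. Then on every valley of every loss,*
$$V=\beta^2e^{-2\phi}\operatorname{grad}_\Gamma F,\qquad F=e^{2\phi}\Big(\frac{2}{\alpha\lambda}-1\Big)+2\psi.\tag{7}$$
*Along trajectories of $V$ inside a given compact subset of $\mathcal M$, the sharpness grows by at most a constant factor, independent of $\mathcal L$ and $\alpha$. If $\Gamma$ is compact, the iterates in Theorem 1 satisfy*
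$$\frac1T\sum_{t<T}\|\operatorname{grad}_\Gamma F(p_t)\|^2=O\Big(\frac1{\rho^2T}+\rho^2\Big).\tag{8}$$

*(ii) Suppose that $(\mathrm R,\mathcal T)$ is not conservative. Then both of the following hold.*

- *(a) There is a loss whose global minimizers form a circular valley on which $V$ never vanishes. For all small $\rho$, the iterates in Theorem 1 travel around it forever, eventually advancing $\Theta(\rho^2)$ per step.*
- *(b) There are a compact set $\mathcal C\subset\mathcal M$ and $c>0$ such that, for every $\epsilon>0$, some loss has a valley of global minimizers with a trajectory of $V$ in $\mathcal C$ that climbs from $\alpha\lambda<\epsilon$ to $\alpha\lambda=c$.*

*(iii) The sharpness is nonincreasing along $V$ on every valley of every loss if and only if $K(u,u)$ and $A(u,u)$ are multiples of $u$ for every tangent vector $u$.*

**Meaning of the dichotomy.** In case (ii)(a), no function increases strictly along $V$. The drift is therefore not a gradient for any metric and any objective, even one tailored to the loss. In case (i), the choice $\rho=T^{-1/4}$ gives the rate $O(1/\sqrt T)$ in (8).

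**Geometric interpretation.** The first equation in (6) says that the connection $\nabla+K$ has the same unparametrized geodesics as the metric $e^{2\phi}g$. This is the classical compatibility of a projective and a conformal structure [11]. The sharpness measured in $e^{2\phi}g$ is $e^{-2\phi}\lambda$, and by (7) this is what the algorithm reduces as $\alpha\to0$. Thus the transport decides in which metric sharpness is measured.

Every pair of functions $\phi,\psi$ occurs with an isometric transport. Take $\mathrm R_w(\eta)=\exp_w(\eta+\frac12\|\eta\|^2e^{-2\phi}\operatorname{grad}\psi)$ and $\mathcal T_{w,\eta}=e^{K(\eta,\cdot)}P$, where $K(\eta,\zeta)=d\phi(\zeta)\eta-\langle\eta,\zeta\rangle\operatorname{grad}\phi$ is skew in $\zeta$.

**Transport by parallelization.** A particularly cheap isometric transport copies the coordinates of a vector in an orthonormal frame [12]. For globally smooth frames, topology can rule out every such choice.

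**Theorem 3** (Obstruction). *Let $\mathcal M$ be compact and simply connected. The transport of some global orthonormal frame belongs to a conservative pair if and only if $(\mathcal M,g)$ is conformal to a product of round 7-spheres and compact simple Lie groups with bi-invariant metrics.*

*In particular, on $\mathrm{St}(n,k)$ with $2\le k\le n-2$, case (ii) of Theorem 2 holds for every Riemannian metric, every global orthonormal frame and every retraction.*

These Stiefel manifolds do have global frames [17], so the last statement is not vacuous.

## 5 Examples

Table 1 collects the results of this section. The calculations are in Appendix D.

Table 1: Implicit bias of Riemannian SAM. The Stiefel manifold has the Euclidean metric, as in [1], and $n>k\ge2$.

| Manifold | Retraction | Transport | Behavior of the drift |
|---|---|---|---|
| Any, including Lorentz | exponential | parallel | decreases $\lambda$ |
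| Poincaré ball | $w+\eta$ | parallel | increases $1/\lambda+\alpha\log(1-\lVert w\rVert_2^2)$ |
| Poincaré ball | $w+\eta$ | isometric rescaling | decreases the Euclidean sharpness |
| $\mathrm{St}(n,k)$ | polar | projection or parallel | decreases $\lambda$ |
| $\mathrm{St}(n,k)$ | QR or Cayley | any | not conservative |

### 5.1 Hyperbolic Space

Lorentz SAM with exact geometric operations reduces the hyperbolic sharpness, as intended. On the Poincaré ball, the additive retraction adds a pull toward the origin. If parallel translation is also replaced by the scalar rescaling that preserves hyperbolic norms, the hyperbolic metric cancels from the objective at every stable learning rate.

### 5.2 Stiefel Manifold

Write a tangent vector at $W$ as $Z=W\Omega+B$, with $\Omega$ skew and $W^\top B=0$. Set
$$S_Z=W\Omega W^\top+BW^\top-WB^\top,\qquad C_Z=(I-S_Z/2)^{-1}(I+S_Z/2).$$
The Cayley retraction is $C_ZW$. The isometric Cayley transport [14] returns vectors to $W$ by multiplying them by $C_Z^{-1}$.

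Cycling occurs even for one orthogonal layer $x\mapsto W^\top x$ fitted to the single sample $(e_1,c)$.

**Proposition 1** (Cycling on least squares). *On $\mathrm{St}(3,2)$, let*
$$\mathcal L(W)=\tfrac12\mu_1(W_{11}-c_1)^2+\tfrac12\mu_2(W_{12}-c_2)^2,$$
*where $c_1c_2\ne0$, $\|c\|<1$ and $0<\alpha\mu_j<2$. The minimizers form two circular valleys. The drift vanishes nowhere on them for*

- *(a) the QR retraction with projection or parallel transport;*
- *(b) the Cayley retraction with its isometric transport, provided that $\mu_1\ne\mu_2$.*

By Theorem 1, the training loss stays $O(\rho^2)$. Meanwhile the prediction on every input not parallel to $e_1$ oscillates forever, with an amplitude that does not vanish as $\rho\to0$. With the polar retraction and projection transport, the drift on these circles is zero. Projection is not isometric, so isometry is neither necessary nor sufficient for the intended bias.

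## 6 Conclusion

We determined all retractions and transports for which the drift of full-batch Riemannian SAM has an implicit objective on every loss. On submanifolds of Euclidean space, a second-order retraction with the projection transport always gives the intended one. Our results are asymptotic in $\rho$ and assume a simple top eigenvalue. They do not cover minibatches or the Adam base optimizer, and we have not measured the size of these effects in large networks.

# Supplementary Materials

## A Proof of Theorem 1

Fix $p\in\Gamma$, write $H=H_p$, and use normal coordinates of $\mathcal M$ at $p$. Define $Q$ by $\langle Q(x,x'),v\rangle=\partial^3\mathcal L(0)[x,x',v]$. For $0\ne y\in\mathrm N_p\Gamma$, put $n=Hy/\|Hy\|$, $\bar y=y+n$, and
$$f_p(y)=y-\alpha H\bar y,\qquad \Delta(p,y)=\Pi\Big(-\frac\alpha2Q(\bar y,\bar y)-\alpha K(n,H\bar y)+\frac{\alpha^2}2A(H\bar y,H\bar y)\Big).$$

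**Lemma 1** (One step). *Uniformly on compact sets of nonzero normal vectors, one step of (3) maps $(p,y)$ to*
$$(p^+,y^+)=(p,f_p(y))+O(\rho),\qquad p^+=\exp_p^\Gamma\big(\rho^2\Delta(p,y)+O(\rho^3)\big).$$
*Moreover, $f_p(\pm\beta u)=\mp\beta u$ and $\Delta(p,\pm\beta u)=V(p)$.*

*Proof.* In normal coordinates the metric is $I+O(\|x\|^2)$ and the Christoffel symbols are $O(\|x\|)$. For $x,\eta,\zeta=O(\rho)$, equations (1) and (2) therefore give
$$\begin{aligned}
\operatorname{grad}\mathcal L(x)&=Hx+\tfrac12Q(x,x)+O(\rho^3),\\
\mathrm R_x(\eta)&=x+\eta+\tfrac12A(\eta,\eta)+O(\rho^3),\\
\mathcal T_{x,\eta}\zeta&=\zeta+K(\eta,\zeta)+O(\rho^3).
\end{aligned}$$
At $x=\rho y$ the normalized gradient is $n+O(\rho)$. The perturbed point is thus $\rho\bar y+\rho^2\xi$ with $\xi$ bounded. Substituting, the next iterate is
$$x^+=\rho f_p(y)+\rho^2\Big(-\alpha H\xi-\frac\alpha2Q(\bar y,\bar y)-\alpha K(n,H\bar y)+\frac{\alpha^2}2A(H\bar y,H\bar y)\Big)+O(\rho^3).$$
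This point is $O(\rho^2)$-close to $\exp_p(\rho f_p(y))$, which gives the first estimate. The tubular projection onto $\Gamma$ maps $\rho f_p(y)$ exactly to $p$, and its differential there is $\Pi+O(\rho)$. Since $\Pi H=0$, the second estimate follows.

At $x\in\Gamma$ the gradient vanishes, so the Hessian operator is $H+Q(x,\cdot)+O(\|x\|^2)$. First-order perturbation of a simple eigenvalue gives $\Pi Q(u,u)=\operatorname{grad}_\Gamma\lambda$. For $y=\pm\beta u$ we have $n=\pm u$ and $\bar y=\pm(1+\beta)u$. The last two claims now follow from
$$\alpha\lambda(1+\beta)=2\beta,\qquad \frac{d\beta}{d\lambda}=\frac\alpha2(1+\beta)^2.\qquad\square$$

The next lemma concerns SAM on a quadratic. Its convergence statement appears in [4, 5] for smaller learning rates, and the potential $\Phi$ comes from [4]. We include a proof for the whole range (C-3).

**Lemma 2** (Normal dynamics). *We have $\|Df_p(\pm\beta u)\|<1$. For almost every $y\in\mathrm N_p\Gamma$, the orbit of $y$ under $f_p$ avoids $0$ and converges to the cycle $\{\pm\beta u\}$.*

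*Proof.* Restrict $H$ to $\mathrm N_p\Gamma$, where it is positive definite. The differential
$$Df_p(y)=I-\alpha H-\alpha H(I-nn^\top)H/\|Hy\|\tag{9}$$
is symmetric. At $\pm\beta u$ its eigenvalues are $1-\alpha\lambda$ and $1-\alpha\mu-(2-\alpha\lambda)\mu^2/\lambda^2$, where $\mu\in(0,\lambda)$ runs over the other eigenvalues of $H$. All of them lie in $(-1,1)$.

Since $f_p$ is odd, it suffices to study $\hat f=-f_p=\mathrm{Id}-\nabla\Phi$, where
$$\Phi(y)=\tfrac12\langle y,(2I-\alpha H)y\rangle-\alpha\|Hy\|.$$
The last term is concave, so
$$\Phi(\hat f(y))\le\Phi(y)-\tfrac\alpha2\langle\nabla\Phi(y),H\nabla\Phi(y)\rangle.$$
The function $\Phi$ is coercive. Hence every orbit that avoids $0$ is bounded, and its steps $-\nabla\Phi(y_t)$ tend to zero. The norm $\|\nabla\Phi\|$ is bounded away from zero near $0$, so all limit points are nonzero critical points.

The critical points form finitely many disjoint spheres, one in each eigenspace of $H$. For the eigenvalue $\mu$, the sphere is $\|Hy\|=\alpha\mu^2/(2-\alpha\mu)$. The orbit approaches one of these spheres.

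Each step multiplies $\langle u,y_t\rangle$ by $\alpha\lambda-1+\alpha\lambda^2/\|Hy_t\|$. If the limiting sphere has $\mu<\lambda$, this factor tends to
$$\alpha\lambda-1+(2-\alpha\mu)\lambda^2/\mu^2>1,$$
while $\langle u,y_t\rangle\to0$. This is possible only if the orbit hits $u^\perp$ at a finite time. It remains to show that $\bigcup_t\hat f^{-t}(u^\perp)$ is null. This set also contains the orbits that hit $0$.

Suppose $\dim\mathrm N_p\Gamma\ge2$. Then some eigenvalue $\mu$ of $H$ has $\alpha\mu\ne1$, and (9) is invertible at small multiples of a corresponding eigenvector. The determinant of (9) is analytic on the connected set $\mathrm N_p\Gamma\setminus\{0\}$, so it is nonzero almost everywhere. Preimages of null sets are therefore null.

In dimension one, each point has at most two preimages if $\alpha\lambda\ne1$, and $0$ has none if $\alpha\lambda=1$. $\square$

*Proof of Theorem 1.* Let $\mathcal B$ be the set of $(p,y)$ for which the convergence in Lemma 2 holds. Put $e(p,y)=\min_\pm\|y\pm\beta u\|$, a locally Lipschitz function. Over any compact subset of $\Gamma$, Lemma 2 gives $\epsilon>0$ and $\kappa\in(0,1)$ such that
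$$e(p,y)\le\epsilon\quad\Longrightarrow\quad e(p,f_p(y))\le\kappa\,e(p,y).$$
Entering $\{e<\epsilon/2\}$ in finitely many steps is an open condition, so $\mathcal B$ is open. By compactness, all orbits from $\mathcal B_0$ enter this set within a common time $t_0$, and until then they stay in a compact set of nonzero vectors.

Applying Lemma 1 $t_0$ times shows that the true iterates satisfy $e_{t_0}\le\epsilon$ for small $\rho$. From then on, $e_{t+1}\le\kappa e_t+O(\rho)\le\epsilon$ while $p_t\in\Gamma_0$. Thus $e_t=O(\kappa^t+\rho)$. Since $\Delta$ is smooth and equals $V$ on the cycle, (5) follows.

Recursion (5) is an Euler scheme for $V$ with step $\rho^2$. Its perturbations up to time $\tau/\rho^2$ sum to $\sum_t\rho^2\|r_t\|=O(\rho^2+\tau\rho)$. Take $\Gamma_0$ to be a compact neighborhood of $X([0,\tau])$. The discrete Gronwall inequality bounds the error by $O(\rho)$, which also keeps $p_t$ in $\Gamma_0$. $\square$

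*Proof of the claims on initialization.* Let $\Gamma$ be compact and $w=\exp_p\xi$ with $\xi\in\mathrm N_p\Gamma$. For any unit ascent direction, the next iterate has normal coordinates $(I-\alpha H)\xi+O(\|\xi\|^2+\rho)$. On a fixed neighborhood of $\Gamma$, this gives
$$\operatorname{dist}(w^+,\Gamma)\le\kappa'\operatorname{dist}(w,\Gamma)+O(\rho)$$
with $\kappa'<1$. So $\|y_t\|\le C_1$ after $O(\log(1/\rho))$ steps.

Now replace $w_t$ by $\exp_{w_t}(\rho\zeta)$, with $\zeta$ uniform in the unit ball. Up to an $O(\rho)$ error in $(p_t,y_t)$, this adds to $y_t$ a normal vector of norm at most one and bounded density. Exhaust $\mathcal B$ by increasing open sets $\mathcal B_j$ with compact closure in $\mathcal B$. The volume of $\{y:\|y\|\le C_1+1,\ (p,y)\notin\mathcal B_j\}$ is upper semicontinuous in $p$ and decreases to zero. By Dini's theorem it does so uniformly. Take $\mathcal B_0\subset\mathcal B$ to be a compact neighborhood of $\overline{\mathcal B_j}$ for large $j$. $\square$

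## B Proof of Theorem 2

Put $z=1/\beta=2/(\alpha\lambda)-1$. Then (4) becomes affine in $z$, up to a positive factor:
$$V=\beta^2\big(\operatorname{grad}_\Gamma z-2z\,\Pi K(u,u)+2\,\Pi A(u,u)\big).\tag{10}$$
A **framed curve** is an embedded circle or compact arc $\gamma$, together with a unit normal field $u$ defined up to sign. Along it, set $a=\langle K(u,u),\gamma'\rangle$ and $b=\langle A(u,u),\gamma'\rangle$.

**Lemma 3** (Realization). *Let $z$ be a positive function on a framed curve. There is a loss with a one-dimensional valley of global minimizers containing $\gamma$, along which the top eigenvector is $u$ and $1/\beta=z$. If $\gamma$ is a circle, it is the whole set of global minimizers. Along $\gamma$,*
$$\langle V,\gamma'\rangle=\beta^2(z'-2az+2b).\tag{11}$$

*Proof.* If $\gamma$ is an arc, extend the data slightly beyond its ends. Put $\lambda=2/(\alpha(1+z))$, and on a tubular neighborhood define
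$$\mathcal L_0(\exp_p\xi)=\tfrac14\lambda(p)\big(\|\xi\|^2+\langle u,\xi\rangle^2\big).$$
The Hessian on the curve has eigenvalue $\lambda$ on $u$ and $\lambda/2$ on the remaining normal directions. Take $\mathcal L=\chi\mathcal L_0+1-\chi$, where $0\le\chi\le1$ is compactly supported in the tube and equals $1$ near $\gamma$. Equation (11) follows from (10). $\square$

**Lemma 4** (Vanishing circulation). *Let $S$ be a field of bilinear maps $\mathrm T_w\mathcal M\times\mathrm T_w\mathcal M\to\mathrm T_w\mathcal M$. Suppose that $\oint\langle S(u,u),\gamma'\rangle\,ds=0$ for every framed circle. Then there is a function $h$ on $\mathcal M$ with $\langle S(u,u),v\rangle=dh(v)$ for all unit $u$ and all $v\perp u$.*

*Proof.* The hypothesis extends to piecewise smooth framings, and to small coordinate triangles. Indeed, one can round the corners and interpolate the framing on arcs of vanishing length, because the space of normal lines at a point is connected and the integrand is bounded.

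We first show that $\langle S(u,u),v\rangle$ does not depend on the unit vector $u\perp v$, for $v\ne0$. For $d=2$ this is trivial. For $d\ge3$, take two such vectors and a circle with velocity $v$. Choose two framings that take these two values at the given point and agree outside a short arc around it. Subtract the two integrals, divide by the length of the arc, and shrink the arc.

Call the common value $\theta(v)$, and put $\theta(0)=0$. The function $\theta$ is continuous, and $\theta(cv)=c\,\theta(v)$ for all real $c$. For independent $v_1,v_2$, integrate over the coordinate triangle with sides $\epsilon v_1,\epsilon v_2,-\epsilon(v_1+v_2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\theta(v_1+v_2)=\theta(v_1)+\theta(v_2)$.

Hence $\theta$ is a one-form. It is smooth, because $\theta(E_i)=\langle S(E_j,E_j),E_i\rangle$ for $j\ne i$ in a local orthonormal frame. Stokes' theorem on small discs shows that it is closed. Every loop is homologous to a sum of embedded circles, by general position if $d\ge3$ and by resolving crossings if $d=2$. So all periods vanish, and $\theta$ is exact. $\square$

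*Proof of (i).* The top eigenvector is normal to $\Gamma$. By (6), $\Pi K(u,u)=-\operatorname{grad}_\Gamma\phi$ and $\Pi A(u,u)=e^{-2\phi}\operatorname{grad}_\Gamma\psi$. Substitution in (10) gives (7).

Thus $F=e^{2\phi}z+2\psi$ is nondecreasing along $V$. On a compact set this gives $z(0)\le C_1z(\tau)+C_2$, with constants that depend only on the bounds of $\phi$ and $\psi$ there. Since $z>0$ and $1+z=2/(\alpha\lambda)$, we obtain
$$\lambda(\tau)\le\max\{C_1,1+C_2\}\,\lambda(0).$$

If $\Gamma$ is compact, let $m=\min_\Gamma\beta^2e^{-2\phi}>0$. By (5), Taylor's formula and Young's inequality,
$$F(p_{t+1})-F(p_t)\ge\rho^2\Big(\frac m2\|\operatorname{grad}_\Gamma F(p_t)\|^2-\frac{\|r_t\|^2}{2m}-O(\rho^2)\Big).$$
Summing and using $\sum_{t<T}\|r_t\|^2=O(1+T\rho^2)$ gives (8). $\square$

*Proof of (ii)(a).* Parametrize circles with period $1$, and write $\bar a=\int_0^1a\,ds$. We construct a framed circle and a positive periodic function $z_*$ such that
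$$\bar a\le0,\qquad z_*'-2az_*+2b>0.\tag{12}$$

Suppose first that some framed circle has $\bar a\ne0$. Orient it so that $\bar a<0$, and put $z_*(s)=C\exp\big(2\int_0^s(a-\bar a)\big)$. Then $z_*'-2az_*=-2\bar az_*$, so (12) holds for large $C$.

Otherwise, Lemma 4 applied to $K$ gives a function $\phi$ satisfying the first equation in (6). The pair is not conservative, so no $\psi$ satisfies the second. By Lemma 4 applied to $e^{2\phi}A$, some framed circle has $\ell=\int_0^1e^{2\phi}b\,ds\ne0$. Orient it so that $\ell>0$, and put
$$z_*(s)=e^{-2\phi(\gamma(s))}\Big(C+2\int_0^s(\ell-e^{2\phi}b)\Big).$$
This function is periodic, and it is positive for large $C$. Since $a=-(\phi\circ\gamma)'$, we have $\bar a=0$ and $z_*'-2az_*+2b=2\ell e^{-2\phi}>0$.

Lemma 3 now gives a loss whose drift never vanishes on the circle. For small $\rho$ and all large $t$, estimate (5) gives $\|r_t\|\le\frac12\min\|V\|$. Every such step advances by $\Theta(\rho^2)$ in the same direction. $\square$

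*Proof of (ii)(b).* We unwind the circle in (12) into a spiral. Since $\bar a\le0$, the function $E(s)=\exp(2\int_0^sa)$ is bounded on $[0,\infty)$. Choose $\delta>0$ such that $\delta\sup E<\min(z_*'-2az_*+2b)$. For a positive integer $N$, define
$$z(s)=z_*(s)+\delta(N-s)E(s),\qquad0\le s\le N.$$
Then $z>0$, $z(0)\ge\delta N$, $z(N)=z_*(0)$, and
$$z'-2az+2b=z_*'-2az_*+2b-\delta E>0.\tag{13}$$

Choose the sign of $u$ continuously on $[0,N]$, and let $\gamma_r(s)=\exp_{\gamma(s)}(r(1+s)u(s))$. For small $r>0$ this is an embedded arc, because it is an immersion whose distance from the circle strictly increases. It lies in a fixed compact tube $\mathcal C$. Frame it by parallel translating $u$, projecting orthogonally to $\gamma_r'$, and normalizing.

As $r\to0$, the coefficients of this framed arc converge uniformly to $a$ and $b$. Hence (13) persists for small $r$. By Lemma 3, there is a loss whose drift traverses the arc in finite time. It goes from $\alpha\lambda\le2/(1+\delta N)$ to $\alpha\lambda=c:=2/(1+z_*(0))$. Taking $N$ large proves the claim. $\square$

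*Proof of (iii).* If both vectors are always multiples of $u$, then $V=-\operatorname{grad}_\Gamma\beta$. Otherwise, some short framed arc has $(a,b)\ne(0,0)$ at $s=0$. Choose $z_0>0$ and the orientation so that $b-az_0>0$ there. For $z=z_0-\epsilon s$ with small $\epsilon>0$, (11) is positive at $s=0$. The drift of the loss in Lemma 3 then decreases $z$, so it increases $\lambda$. $\square$

## C Proof of Theorem 3

We use the Cartan–Schouten theorem [13, Proposition 2.2 and Theorem 2.2]. Suppose a complete simply connected Riemannian manifold has a flat metric connection with the same geodesics as the Levi-Civita connection, or equivalently with totally skew torsion. Then it is a product of a Euclidean space, compact simple Lie groups with bi-invariant metrics, and round 7-spheres.

Let $E_1,\dots,E_d$ be a global orthonormal frame, and let $U$ be a unit field with constant coefficients in it. The transport preserves $U$, so (2) gives $K(U,U)=-\nabla_UU$. The Levi-Civita connection of $\tilde g=e^{2\phi}g$ satisfies
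$$\tilde\nabla_UU=\nabla_UU+2\,d\phi(U)U-\operatorname{grad}\phi.$$
The first equation in (6) therefore holds exactly when $\tilde\nabla_UU$ is a multiple of $U$ for every such $U$. Equivalently, the flow lines of all the $\tilde g$-unit fields $e^{-\phi}U$ are $\tilde g$-geodesics.

In that case, the flat $\tilde g$-metric connection that makes the frame $e^{-\phi}E_i$ parallel has the same geodesics as $\tilde\nabla$. The Cartan–Schouten theorem applies, and compactness excludes a Euclidean factor.

Conversely, let $\tilde g=e^{2\phi}g$ be such a product. On each group take a left-invariant orthonormal frame. On each sphere take the normalized frame given by multiplication with the seven imaginary octonion units. Constant combinations of these fields flow along translates of one-parameter subgroups and along great circles, hence along geodesics of the product. Multiplying the frame by $e^\phi$ gives a $g$-orthonormal frame that satisfies the first equation in (6). The second holds with $\mathrm R=\exp$ and $\psi=0$.

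Finally, a compact simple simply connected Lie group has $\pi_2=0$ and $\pi_3=\mathbb Z$. So the first nonzero homotopy group of any of these products is free abelian, in degree $3$ or $7$. For $2\le k\le n-2$, the first nonzero homotopy group of $\mathrm{St}(n,k)$ has degree $n-k\ge2$. It is $\mathbb Z$ if $n-k$ is even and $\mathbb Z/2$ if $n-k$ is odd [16, §25.6]. Thus $\mathrm{St}(n,k)$ is simply connected and is not such a product. $\square$

## D Calculations for Section 5

**Exact and projected operations.** The exponential map has $A=0$, and parallel translation has $K=0$. On a submanifold of Euclidean space, the projection transport has $K=0$ by (2) and the Gauss formula. The metric projection retraction has $A=0$ [15], and on the Stiefel manifold it is the polar retraction.

**Poincaré ball.** Write $g=e^{2\sigma}g_e$ with $e^\sigma=2/(1-\|w\|_2^2)$. For a unit vector $u$, the Christoffel symbols evaluated at $(u,u)$ equal $-\operatorname{grad}\sigma$ modulo multiples of $u$. So, modulo $u$, the additive retraction has $A(u,u)=-\operatorname{grad}\sigma$, and a scalar transport has $K(u,u)=\operatorname{grad}\sigma$.

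With parallel translation, (6) holds with $\phi=0$ and $\psi=-\sigma$, which gives the second row of Table 1. With rescaling, it holds with $\phi=-\sigma$ and $\psi=e^{-2\sigma}/2$. Then $F=2/(\alpha e^{2\sigma}\lambda)$, and $e^{2\sigma}\lambda$ is the top eigenvalue of the Euclidean Hessian.

**QR and Cayley.** The triangular factor of $W+tZ$ is $I+t^2U+O(t^4)$, where $U$ is upper triangular and $U+U^\top=Z^\top Z$. The QR curve thus has second derivative $-2WU$ at $t=0$. The Cayley curve has second derivative $S_ZZ=W(\Omega^2-B^\top B)+B\Omega$. Taking tangent parts, and using $C_{tZ}^{-1}=I-tS_Z+O(t^2)$ in (2), we get
$$A_{\rm QR}(Z,Z)=W(U^\top-U),\qquad A_{\rm Cay}(Z,Z)=-K_{\rm Cay}(Z,Z)=B\Omega.\tag{14}$$

Let $\nu$ be a unit vector with $W^\top\nu=0$, and let $J=e_2e_1^\top-e_1e_2^\top\in\mathbb R^{k\times k}$.

- For QR, take $v=WJ$ and $Z_\pm=\nu(e_1\pm e_2)^\top$. Then $\langle A(Z_\pm,Z_\pm),v\rangle=\pm2$.
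- For Cayley, take $v=\nu e_2^\top$ and $Z_\pm=\nu e_1^\top\pm WJ$. Then $\langle A(Z_\pm,Z_\pm),v\rangle=\mp1$.

In both cases $Z_+$ and $Z_-$ have equal norms and are orthogonal to $v$. The second equation in (6) therefore fails, whatever the transport.

*Proof of Proposition 1.* Let $\nu$ be the cross product of the two columns of $W$, and let $e$ be the first basis vector of $\mathbb R^3$. At a minimizer, $e=Wc+h\nu$ with $h=\pm\sqrt{1-\|c\|^2}\ne0$. Each sign gives one orbit of the rotations about $e$. This orbit is a circle with tangent vector
$$v=hWJ+\nu(Jc)^\top.$$

For $q\in\mathbb R^2$, the Riemannian gradient of $W\mapsto e^\top Wq$ is
$$Z_q=\omega WJ+h\nu q^\top,\qquad\omega=-\tfrac12q^\top Jc.$$
Its squared norm is $q^\top Gq$, where $G=h^2I+\frac12(Jc)(Jc)^\top$ satisfies $0\prec G\prec I$. With $D=\operatorname{diag}(\mu_1,\mu_2)$, the Hessian has rank two and satisfies $HZ_q=Z_{DGq}$. So $\lambda\le\max_j\mu_j$, and $\lambda$ is constant on the circles.

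The matrix $DG$ is similar to a symmetric matrix. Its off-diagonal entries are nonzero because $c_1c_2\ne0$. Its eigenvalues are therefore simple, and its top eigenvector $q$ has $q_1q_2\ne0$. This verifies (C-1)–(C-3), with $u=Z_q/\|Z_q\|$.

In case (a), $V=2\beta^2\Pi A(u,u)$. Since $Z_q^\top Z_q=\omega^2I+h^2qq^\top$, formula (14) gives
$$\langle A(Z_q,Z_q),v\rangle=2h^3q_1q_2\ne0.$$

In case (b), $V=2(\beta+\beta^2)\Pi A(u,u)$, and (14) gives
$$\langle A(Z_q,Z_q),v\rangle=\tfrac h2(q^\top Jc)(q^\top c).$$
If this vanished, $q$ would be parallel to $c$ or to $Jc$, and hence an eigenvector of $G$. It would then also be an eigenvector of $D$. As $\mu_1\ne\mu_2$, this contradicts $q_1q_2\ne0$. $\square$
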